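\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathbb D}
\newcommand{\B}{\mathcal B}
\newcommand{\Pm}{\mathcal P}
\newcommand{\dv}{\mathrm d}
\newcommand{\cf}{\mathbf x}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Full-rank Bessel functions at high temperature]{A complete large-$N$ expansion of full-rank Bessel functions at high temperature via the Dirichlet process}
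\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang described the high temperature limit of the multivariate Bessel function $\B_a(b;\beta/2)$ when $b$ has one non-zero entry. We treat two arbitrary spectra $a,b\in[-R,R]^N$, where $R$ is fixed but need not be small. We prove that the Bessel function has no zeros when the entries lie in a complex neighbourhood of $[-R,R]$ that depends on neither $N$ nor $\beta$. There its logarithm has an asymptotic expansion to all orders in $1/N$, uniformly in $\beta>0$, whose coefficients are continuous functions of $N\beta/2$ and of the two empirical measures. It follows that, for bounded real entries, the Bessel function of rank $k=o(\sqrt N)$ is asymptotically a product of rank-one functions. At high temperature this range is sharp, and we compute the correction at $k\asymp\sqrt N$. The proofs rest on a correlation inequality for tilted Dirichlet processes.
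\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Overview}

The multivariate Bessel function $\B_a(b;\theta)$ depends on two vectors $a,b\in\C^N$ and on a parameter $\theta=\beta/2>0$. For $\beta=1,2$ it is the spherical integral
\[
\int\exp\mathrm{Tr}\big(\mathrm{diag}(a)\,V\,\mathrm{diag}(b)\,V^*\big)\,\dv V
\]
over the orthogonal or unitary group. We call the number of non-zero entries of $b$ the \emph{rank}. The \emph{classical} and \emph{high temperature} regimes are the limits $N\to\infty$ with $N\theta\to0$ and $N\theta\to c\in(0,\infty)$ respectively.

Following Mergny and Potters~\cite{MP22} and Benaych-Georges, Cuenca and Gorin~\cite{BGCG22}, Zhang~\cite[Theorem 1.1]{Zhang} studied these regimes in rank one. His high temperature result, stated for $c>1$ and for vectors $a$ whose empirical measures converge suitably to $\rho$, reads
\begin{equation}\label{rankone}
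\B_a(u,0,\ldots,0;\theta)\longrightarrow\int e^{ux}\rho^{(c)}(\dv x).
\end{equation}
The measure $\rho^{(c)}$ is the Markov--Krein transform of $\rho$, that is, the law of the mean of a Dirichlet process with parameter $c\rho$. Formula~\eqref{rankone} describes the function itself, and not only its exponential growth rate. In full rank the logarithm of $\B_a(b;\theta)$ is of order $N$, so a statement of the same precision already needs two terms of an expansion. We obtain all the terms.

At high temperature, the work on higher rank that we know of concerns either finitely many non-zero entries or Taylor coefficients of fixed degree at the origin; see~\cite{BGCG22}, Yao~\cite{Yao}, and Xu~\cite{Xu}, who builds on~\cite{CX}. Such results do not determine the value of $\B_a(b;\theta)$ when all entries of $a$ and $b$ are of order one. At fixed temperature, where $b$ is scaled by $N$, the leading exponential order has been computed in rank one~\cite{GM05}, in sublinear rank~\cite{HK} and in full rank~\cite{GZ02,HM}. Expansions to all orders for $\beta=2$ and small coupling are the subject of~\cite{GN15,Novak}. At the other end, $\theta=0$, the Bessel function is the permanent of $(e^{a_ib_j})$ divided by $N!$. For permanents, see McCullagh~\cite{McC}, Pal~\cite{Pal} and Tripathi~\cite{Tri} on the constant term, and Barvinok~\cite{Bar} on zero-free regions.

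This paper has three aims, all for uniformly bounded spectra:
\begin{itemize}
\item to show that the zeros of the full-rank Bessel function stay away from real spectra, uniformly in $N$ and $\theta$;
\item to expand its logarithm to all orders, with no smallness or regularity assumption on the spectra;
\item to find the rank at which the rank-one formula stops being multiplicative.
\end{itemize}

\subsection{Preliminaries and main results}

\subsubsection{Probability measures}
For a compact set $U\subset\C$, let $\Pm(U)$ be the space of probability measures on $U$ with the weak topology. It is compact and metrisable. The empirical measure of $a\in\C^N$ is $\rho_a=\frac1N\sum_i\delta_{a_i}$. For a compactly supported probability measure $\mu$ on $\R$ and $c>0$, we write
\[
\varphi_{c,\mu}(u)=\int e^{ux}\mu^{(c)}(\dv x)
\]
for the function appearing in~\eqref{rankone}.

\subsubsection{Symmetric functions}
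Let $P_\kappa$ and $Q_\kappa$ be the Jack polynomials with parameter $\theta$ in their two dual normalisations~\cite[VI.10]{Mac}. The Bessel function is the entire function~\cite[(4.2)]{OO97}
\begin{equation}\label{jack}
\B_a(b;\theta)=\sum_{\ell(\kappa)\le N}\frac{P_\kappa(a)Q_\kappa(b)}{(N\theta)_\kappa},\qquad
(c)_\kappa=\prod_{(i,j)\in\kappa}\big(c+j-1-\theta(i-1)\big).
\end{equation}
It is symmetric in the entries of $a$ and in those of $b$. It satisfies $\B_a(0;\theta)=1$ and $\B_a(tb;\theta)=\B_b(ta;\theta)$ for $t\in\C$.

\subsubsection{Main results}

\begin{theorem}[Full rank]\label{main}
Let $R>0$. There are $\delta>0$, $C<\infty$ and continuous functions
\[
\Phi_0,\Phi_1,\ldots:[0,\infty]\times\Pm(U)\times\Pm(U)\to\C,\qquad U=\{z\in\C:|\re z|\le R,\ |\im z|\le\delta\},
\]
such that the following holds for all $N\ge1$, all $\theta>0$ and all $a,b\in U^N$.
\begin{enumerate}
\item \textbf{Absence of zeros:} $\B_a(b;\theta)\neq0$.
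\item \textbf{Complete expansion:} for every integer $k\ge0$,
\begin{equation}\label{expansion}
\bigg|\log\B_a(b;\theta)-\sum_{j=0}^{k-1}N^{1-j}\,\Phi_j(N\theta,\rho_a,\rho_b)\bigg|\le C^{k+1}(k!)^8\,N^{1-k}.
\end{equation}
The logarithm is the continuous branch on $U^{2N}$ that vanishes at the origin.
\end{enumerate}
\end{theorem}

Taking $k=2$ gives the full-rank counterpart of~\eqref{rankone},
\[
\B_a(b;\theta)=\exp\big(N\Phi_0(N\theta,\rho_a,\rho_b)+\Phi_1(N\theta,\rho_a,\rho_b)\big)\,\big(1+O(N^{-1})\big).
\]
Taking $k=\lfloor(N/(eC))^{1/8}\rfloor$ makes the error in~\eqref{expansion} exponentially small in $N^{1/8}$. Since the constants do not depend on $\theta$, the theorem covers the classical regime and the high temperature regime for every $c>0$. The spectra may have repeated entries, gaps and isolated points. Section~\ref{coefficients} describes the coefficients.

The second theorem concerns growing rank. For $u,v\in\R$ and $s\in[0,1]$, let $z_\pm(s)$ be the roots of $z^2-(u+v)z+(1-s)uv$. They are real, since the discriminant is $(1-s)(u-v)^2+s(u+v)^2$. Put
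\begin{equation}\label{Psi}
\Psi_{c,\mu}(u,v)=c\int_0^1\left(1-\frac{\varphi_{c,\mu}(z_+(s))\,\varphi_{c,\mu}(z_-(s))}{\varphi_{c,\mu}(u)\,\varphi_{c,\mu}(v)}\right)\frac{(1-s)^{c-1}}{s}\,\dv s .
\end{equation}
The bracket is an entire function of $s$ that vanishes at $s=0$, so the integral converges.

\begin{theorem}[Growing rank]\label{rank}
Let $R>0$, $\theta>0$, $1\le k\le N$, $a\in[-R,R]^N$ and $u_1,\ldots,u_k\in[-R,R]$. Then
\begin{equation}\label{rankformula}
\frac{\B_a(u_1,\ldots,u_k,0,\ldots,0;\theta)}{\prod_{i=1}^k\varphi_{N\theta,\rho_a}(u_i)}
=\exp\bigg(\frac1N\sum_{i<j}\Psi_{N\theta,\rho_a}(u_i,u_j)+O\Big(\frac{k^3}{N^2}\Big)\bigg).
\end{equation}
The values of $\Psi$ in this formula and the implied constant are bounded in terms of $R$ alone. Consequently, for fixed $R$ and $N\to\infty$:
\begin{enumerate}
\item if $k=o(\sqrt N)$, the left side of~\eqref{rankformula} tends to $1$;
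\item if $k/\sqrt N\to\alpha\in(0,\infty)$, $N\theta\to c\in(0,\infty)$, all $u_i$ equal a fixed $u\ne0$, and $\rho_a$ converges to a measure $\rho$ that is not a point mass, then the left side tends to $\exp(\alpha^2\Psi_{c,\rho}(u,u)/2)<1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]\
\begin{enumerate}
\item Both theorems assume bounded spectra, whereas~\cite{Zhang} allows unbounded spectra in rank one. That case is treated for every $c\ge0$ in Proposition~\ref{unbounded}.
\item Fixed $\theta$ is allowed, but the scaling of~\cite{GZ02,HM}, in which $b$ is of order $N$, is not covered.
\item The constants $\delta$ and $C$ come from a compactness argument and are not explicit.
\end{enumerate}
\end{remark}

\subsubsection{Strategy of the proofs}\

\smallskip\noindent\emph{Step I.} We tilt the Dirichlet process by a linear functional of its Markov--Krein shift function. The FKG inequality shows that the response to such a tilt is a positive operator, and positivity implies that it contracts $L^1$. For $c=0$ this is a form of the contraction of Sinkhorn's iteration~\cite{FL}.

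\smallskip\noindent\emph{Step II.} The branching rule expresses the $b$-gradient of $\log\B$ in size $n$ through the $a$-gradient in size $n-1$, and conversely. Step I then forces both gradients to converge. We pass to the limit with upper and lower envelopes, a device of Barles and Perthame~\cite{BP}.

\smallskip\noindent\emph{Step III.} The same contraction prevents a small complex perturbation of the coupling from growing with $n$. This excludes zeros of $t\mapsto\B_a(tb;\theta)$ near $[0,1]$. Deriving zero-freeness from a real contraction is a known strategy for spin systems~\cite{LSS}.

\smallskip\noindent\emph{Step IV.} As in~\cite{Bar}, a change of variable turns the zero-free region into a geometrically convergent series for $\log\B$. The link between non-vanishing and convergence of spherical integrals goes back to~\cite{GGN}. The terms of our series are rational in $1/N$, and we expand them uniformly with Markov's inequality for polynomials. This adapts the polynomial method of Chen, Garza-Vargas, Tropp and van Handel~\cite{CGTV}.

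\subsubsection{Organisation of the paper}
Section~\ref{s2} carries out Step I. Section~\ref{s3} contains the other steps and the proofs of both theorems. Section~\ref{s4} discusses the coefficients and the relation to~\cite{Zhang}. Two lemmas on polynomials are proved in Appendix~\ref{app}.

\section{Tilted Dirichlet processes and the Markov--Krein correspondence}\label{s2}

From now on $R>1$ is fixed and $I=[-R,R]$. We write $\langle F,G\rangle=\int_IFG\,\dv x$ and $\|F\|_1=\int_I|F|\,\dv x$. The mean of a probability measure $w$ is $m=m(w)$. Monotonicity is meant in the weak sense, and coordinatewise for functions of several variables.

\subsection{The Dirichlet process}
For $0<c<\infty$, let $\D_{c,\mu}$ be the law of the Dirichlet process with parameter $c\mu$. This is the random probability measure $w$ whose masses on any finite Borel partition $(A_i)$ follow the Dirichlet distribution with parameters $(c\mu(A_i))$. In particular, $\D_{n\theta,\rho_a}$ for $a\in I^n$ is the law of
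\begin{equation}\label{weights}
w=\sum_{i=1}^nw_i\delta_{a_i},\qquad(w_1,\ldots,w_n)\sim\mathrm{Dir}(\theta,\ldots,\theta).
\end{equation}
Let $\D_{0,\mu}$ be the law of $\delta_X$ with $X\sim\mu$, and let $\D_{\infty,\mu}$ be the point mass at $\mu$. The law of $m(w)$ under $\D_{c,\mu}$ is $\mu^{(c)}$. The following fact is standard.

\begin{lemma}\label{DPcont}
The map $(c,\mu)\mapsto\D_{c,\mu}$ is weakly continuous on $[0,\infty]\times\Pm(I)$.
\end{lemma}

\begin{proof}
For $\phi_1,\ldots,\phi_k\in C(I)$ and $0<c<\infty$, the urn scheme of~\cite{BM} gives
\[
\E\prod_{i=1}^k\int\phi_i\,\dv w=\sum_{\mathcal S}\frac{c^{|\mathcal S|}}{c(c+1)\cdots(c+k-1)}\prod_{S\in\mathcal S}(|S|-1)!\int\prod_{i\in S}\phi_i\,\dv\mu ,
\]
where $\mathcal S$ runs over the set partitions of $\{1,\ldots,k\}$. The right side extends continuously to $[0,\infty]\times\Pm(I)$, with the correct values at $c=0$ and $c=\infty$. By the Stone--Weierstrass theorem, such products span a dense subspace of $C(\Pm(I))$.
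\end{proof}

\subsection{The shift function}
Let $w=\sum_iw_i\delta_{a_i}\in\Pm(I)$ with $a_1<\cdots<a_n$ and all $w_i>0$. The monic polynomial
\begin{equation}\label{zeros}
\sum_{i=1}^nw_i\prod_{k\ne i}(z-a_k)=\prod_{j=1}^{n-1}(z-\lambda_j)
\end{equation}
has exactly one zero $\lambda_j$ in each interval $(a_j,a_{j+1})$, and $\lambda=(\lambda_j)$ determines the weights. Let $\xi_w$ be the indicator function of $[-R,a_1]\cup\bigcup_j[\lambda_j,a_{j+1}]$. For fixed $a$ and continuous $F$,
\begin{equation}\label{derivative}
m(w)=\sum_ia_i-\sum_j\lambda_j,\qquad\frac{\partial}{\partial\lambda_j}\langle F,\xi_w\rangle=-F(\lambda_j).
\end{equation}
The classical Markov--Krein correspondence~\cite{Kerov} extends $\xi_w$ to all $w$.

\begin{lemma}\label{MK}
For each $w\in\Pm(I)$ there is a unique $\xi_w\in L^\infty(I)$ with $0\le\xi_w\le1$ and
\begin{equation}\label{MKeq}
\int\frac{w(\dv x)}{z-x}=\frac1{z+R}\exp\int_I\frac{\xi_w(x)}{z-x}\,\dv x,\qquad z\in\C\setminus I.
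\end{equation}
For every $F\in L^1(I)$, the map $w\mapsto\langle F,\xi_w\rangle$ is continuous.
\end{lemma}

\begin{proof}
For finitely supported $w$, the indicator function above satisfies~\eqref{MKeq}. Weak-$*$ compactness gives existence in general. Expanding~\eqref{MKeq} at infinity shows that each moment of $\xi_w$ is a polynomial in the moments of $w$. This gives uniqueness, and continuity when $F$ is a polynomial. The general case follows from $|\langle F,\xi_w\rangle|\le\|F\|_1$ and density.
\end{proof}

\subsection{A correlation inequality}
Let $p=(t,c,\mu)\in[0,1]\times[0,\infty]\times\Pm(I)$, $F\in L^1(I)$ and $y\in I$. Define the probability measure
\begin{equation}\label{tilt}
\PP_p^{F,y}(\dv w)\ \propto\ \exp\big(ty\,m(w)-\langle F,\xi_w\rangle\big)\,\D_{c,\mu}(\dv w),
\end{equation}
with expectation $\E_p^{F,y}$ and covariance $\Cov_p^{F,y}$.

\begin{lemma}\label{FKG}
Let $p=(t,n\theta,\rho_a)$, where $\theta>0$, $n\ge2$ and $a\in I^n$ has distinct entries. Under $\PP_p^{F,y}$, any two bounded increasing functions of $\lambda$ have non-negative covariance.
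\end{lemma}

\begin{proof}
Order the entries of $a$. By the Dixon--Anderson change of variables~\cite{And}, under~\eqref{weights} the vector $\lambda$ has a density proportional to $\prod_{j<k}(\lambda_k-\lambda_j)\prod_{i,j}|a_i-\lambda_j|^{\theta-1}$ on the box $\prod_j(a_j,a_{j+1})$. The tilt~\eqref{tilt} is a product of functions of one coordinate each. Hence the tilted density has the form
\[
\varrho(\lambda)=\prod_{j<k}(\lambda_k-\lambda_j)\prod_j\varrho_j(\lambda_j).
\]
Since $\partial_{\lambda_j}\partial_{\lambda_k}\log(\lambda_k-\lambda_j)=(\lambda_k-\lambda_j)^{-2}>0$, we have $\varrho(\lambda\vee\lambda')\varrho(\lambda\wedge\lambda')\ge\varrho(\lambda)\varrho(\lambda')$. For a density with this property on a product of intervals, the assertion is the FKG inequality~\cite{KR}.
\end{proof}

\subsection{A contraction}
For $F,H\in L^1(I)$ and $y\in I$ put
\begin{equation}\label{TK}
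T_pF(y)=t\,\E_p^{F,y}[m],\qquad K_{p,F}H(y)=t\,\Cov_p^{F,y}\big(m,\langle H,\xi_w\rangle\big).
\end{equation}
The operator $K_{p,F}$ is linear, and $|K_{p,F}H(y)|\le R\|H\|_1$. Differentiating~\eqref{tilt} along a segment gives
\begin{equation}\label{interpolation}
T_pF-T_p\widetilde F=\int_0^1K_{p,F+s(\widetilde F-F)}(\widetilde F-F)\,\dv s .
\end{equation}
Thus $T_p$ and $K_{p,F}$ are Lipschitz from $L^1(I)$ to the supremum norm. By Lemmas~\ref{DPcont} and~\ref{MK}, both expressions in~\eqref{TK} are jointly continuous in $(p,y)$ for fixed $F$ and $H$.

\begin{proposition}\label{contraction}
Let $\gamma=1-e^{-4R^2}$. For all $p$ and all $F,\widetilde F,H\in L^1(I)$,
\[
\|K_{p,F}H\|_1\le\gamma\|H\|_1,\qquad\|T_pF-T_p\widetilde F\|_1\le\gamma\|F-\widetilde F\|_1 .
\]
\end{proposition}

\begin{proof}
Suppose first that $H\ge0$. For $p$ as in Lemma~\ref{FKG}, both $m$ and $\langle H,\xi_w\rangle$ are decreasing in $\lambda$, so $K_{p,F}H\ge0$. Such $p$ are dense, so by continuity $K_{p,F}H\ge0$ for every $p$. Since $K_{p,F}H(y)=\partial_y\E_p^{F,y}\langle H,\xi_w\rangle$, it follows that
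\[
\|K_{p,F}H\|_1=\E_p^{F,R}\langle H,\xi_w\rangle-\E_p^{F,-R}\langle H,\xi_w\rangle .
\]
The density of $\PP_p^{F,R}$ with respect to $\PP_p^{F,-R}$ is $e^{2Rtm}/\E_p^{F,-R}[e^{2Rtm}]\ge1-\gamma$. Hence $\PP_p^{F,R}=(1-\gamma)\PP_p^{F,-R}+\gamma\mathbb Q$ for some probability measure $\mathbb Q$. As $0\le\langle H,\xi_w\rangle\le\|H\|_1$, the difference above is at most $\gamma\|H\|_1$. For general $H$, treat the positive and negative parts separately. The second inequality follows from~\eqref{interpolation}.
\end{proof}

Let $\mathcal Q=[0,1]\times[0,\infty]\times\Pm(I)\times\Pm(I)$, a compact metrisable space. Banach's fixed point theorem in $L^1(I)$ gives the following.

\begin{corollary}\label{system}
For each $q=(t,c,\mu,\nu)\in\mathcal Q$ there is a unique pair of continuous functions $F_q,G_q$ on $I$ with
\[
G_q=T_{(t,c,\mu)}F_q,\qquad F_q=T_{(t,c,\nu)}G_q .
\]
\end{corollary}

\section{Proof of the main theorems}\label{s3}

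\subsection{The branching rule}
For $a,b\in I^n$ and $t\in\C$ write $Z_n(t;a,b)=\B_a(tb;\theta)$, and set $Z_0=1$. This function is unchanged when $a$ and $b$ are exchanged. Let $b=(b',y)$ with $b'\in I^{n-1}$. The branching rule states that
\begin{equation}\label{branching}
Z_n(t;a,b)=\E\big[e^{ty\,m(w)}Z_{n-1}(t;\lambda,b')\big],
\end{equation}
with $w$ as in~\eqref{weights} and $\lambda$ as in~\eqref{zeros}. For distinct $a_i$, this is the top level of the integral over interlacing arrays in~\cite{GK} and~\cite[Proposition 3.3]{Cuenca}, rewritten with the Dixon--Anderson density recalled above. It extends to all $a$ by continuity.

For $t\in[0,1]$, induction shows that $Z_n>0$, and we put $f_n(a,b)=\log Z_n(t;a,b)$. Let $\PP_*$ be the law~\eqref{weights} reweighted by $\exp(ty\,m+f_{n-1}(\lambda,b'))$ and normalised. Then
\begin{equation}\label{gradient}
\partial_yf_n(a,b)=t\,\E_*[m].
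\end{equation}
By symmetry, all first partial derivatives of $f_n$ are bounded by $tR$.

When $a$ is ordered, $\lambda$ lies in the box $\prod_j[a_j,a_{j+1}]$, whose side lengths add up to at most $2R$. Therefore, for every $C^1$ function $\chi$ on this box,
\begin{equation}\label{osc}
|\chi(\lambda)-\chi(\lambda')|\le2R\,\max_j\,\sup|\partial_j\chi| .
\end{equation}
The constant here does not depend on $n$.

\subsection{Approximating configurations}
A \emph{configuration} is a tuple $\cf=(n,t,\theta,a,b)$ with $n\ge1$, $t\in[0,1]$, $\theta>0$ and $a,b\in I^n$, where each of $a$ and $b$ has distinct entries. For $q\in\mathcal Q$, we write $\cf\to q$ if $n\to\infty$ and $(t,n\theta,\rho_a,\rho_b)\to q$.

A \emph{child} of $\cf$ is a configuration $(n-1,t,\theta,\lambda,b')$ in which $\lambda$ strictly interlaces $a$, and $b'$ is $b$ with one entry deleted. The same word is used when the roles of $a$ and $b$ are reversed. Passing to a child changes the two distribution functions by $O(1/n)$ and multiplies $n\theta$ by $1-1/n$. Hence
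\begin{equation}\label{children}
\text{if $\cf\to q$, then the children of $\cf$ converge to $q$, uniformly over all children.}
\end{equation}

Fix $q$. Suppose that a number $v_i(\cf)$ in a fixed compact interval $J$ is attached to each entry $a_i$ of each configuration. Let $\Sigma\subset I\times J$ be the set of limits of $(a_i,v_i(\cf))$ along sequences $\cf\to q$, where the index $i$ may vary. The \emph{upper envelope} is
\[
\overline v(x)=\max\{v:(x,v)\in\Sigma\},
\]
with $\overline v(x)=\min J$ if this set is empty. The lower envelope, and envelopes of numbers attached to the entries of $b$, are defined in the same way.

\begin{lemma}\label{envelope}
The function $\overline v$ is the pointwise limit of a decreasing sequence of continuous functions that are strictly larger than $\overline v$. If $H>\overline v$ is continuous and $\cf\to q$, then eventually $v_i(\cf)\le H(a_i)$ for all $i$.
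\end{lemma}

\begin{proof}
A diagonal argument shows that $\Sigma$ is closed. So $\overline v$ is bounded and upper semicontinuous, which gives the first claim. If the second failed, a subsequence would produce $(x,v)\in\Sigma$ with $v\ge H(x)>\overline v(x)$.
\end{proof}

\subsection{Convergence of the real gradient}

\begin{proposition}\label{real}
If $\cf\to q$, then
\[
\max_i|\partial_{a_i}f_n(a,b)-F_q(a_i)|\to0,\qquad\max_i|\partial_{b_i}f_n(a,b)-G_q(b_i)|\to0 .
\]
\end{proposition}

\begin{proof}
Write $q=(t_0,c,\mu,\nu)$, $p=(t_0,c,\mu)$ and $p'=(t_0,c,\nu)$. Let $\underline F,\overline F$ be the envelopes of $\partial_{a_i}f_n\in[-R,R]$, and let $\underline G,\overline G$ be those of $\partial_{b_i}f_n$. Every point of $I$ is a limit of entries along some sequence $\cf\to q$. Thus $\underline F\le\overline F$ and $\underline G\le\overline G$.

We claim that $\overline G\le T_p\underline F$ everywhere. Let $H<\underline F$ be continuous. Take any sequence $\cf\to q$ with $b=(b',y)$ and $y\to y_0$, and write $p(\cf)=(t,n\theta,\rho_a)$. The density of $\PP_*$ with respect to $\PP_{p(\cf)}^{H,y}$ is proportional to $e^{\chi}$, where
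\begin{equation}\label{chi}
\chi(\lambda)=f_{n-1}(\lambda,b')+\langle H,\xi_w\rangle,\qquad\partial_j\chi=\partial_{\lambda_j}f_{n-1}(\lambda,b')-H(\lambda_j).
\end{equation}
By~\eqref{children} and the version of Lemma~\ref{envelope} for lower envelopes, $\chi$ is eventually increasing on the whole box. The function $m$ is decreasing. So Lemma~\ref{FKG} and~\eqref{gradient} give
\[
\partial_yf_n=t\,\frac{\E_{p(\cf)}^{H,y}[m\,e^\chi]}{\E_{p(\cf)}^{H,y}[e^\chi]}\le T_{p(\cf)}H(y)\longrightarrow T_pH(y_0).
\]
Hence $\overline G\le T_pH$. Letting $H$ increase to $\underline F$, so that it converges in $L^1$, proves the claim.

The same argument with $H>\overline F$ gives $\underline G\ge T_p\overline F$. Exchanging $a$ and $b$, we obtain altogether
\begin{equation}\label{sandwich}
T_p\overline F\le\underline G\le\overline G\le T_p\underline F,\qquad T_{p'}\overline G\le\underline F\le\overline F\le T_{p'}\underline G .
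\end{equation}
By Proposition~\ref{contraction},
\[
\|\overline G-\underline G\|_1\le\gamma\|\overline F-\underline F\|_1\le\gamma^2\|\overline G-\underline G\|_1 ,
\]
so both norms vanish. The outer terms in each chain of~\eqref{sandwich} then agree at every point. Hence the upper and lower envelopes coincide everywhere and solve the system of Corollary~\ref{system}. They therefore equal $F_q$ and $G_q$. Now apply Lemma~\ref{envelope} to $F_q\pm\eta$ and $G_q\pm\eta$, with $\eta>0$ arbitrary.
\end{proof}

\subsection{Absence of zeros near real couplings}
Let $t\in[0,1]$, $\theta>0$, $0<\varepsilon\le1$ and $\zeta\in\C$ with $|\zeta|\le\varepsilon^2$. If $Z_n(t+\zeta;\cdot,\cdot)$ has no zero on $I^{2n}$, define
\[
g_n(a,b)=\log\frac{Z_n(t+\zeta;a,b)}{Z_n(t;a,b)},
\]
using the continuous branch that vanishes at the origin. It has the same symmetries as $Z_n$. Let $M_n$ be the largest modulus of a first partial derivative of $g_n$ on $I^{2n}$, with $M_0=0$. We say that \emph{level $n$ is good} for $(t,\theta,\varepsilon,\zeta)$ if $g_n$ is defined and $M_n\le\varepsilon$. Level $0$ is always good.

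\begin{lemma}\label{onestep}
There are $\varepsilon_0\in(0,1]$ and $A\ge1$ with the following property. If $\varepsilon\le\varepsilon_0$ and level $n-1$ is good, then $g_n$ is defined and
\begin{equation}\label{linearised}
\partial_yg_n(a,(b',y))=t\,\Cov_*\big(m,g_{n-1}(\lambda,b')\big)+O(\varepsilon^2),\qquad M_n\le A(M_{n-1}+\varepsilon^2).
\end{equation}
All constants depend only on $R$. The covariance is extended bilinearly to complex variables.
\end{lemma}

\begin{proof}
Write $g=g_{n-1}(\lambda,b')$ and $Y=\zeta y\,m+g-\E_*g$. By~\eqref{osc}, $|g-\E_*g|\le2RM_{n-1}$, so $Y=O(\varepsilon)$. Formula~\eqref{branching} gives
\[
\frac{Z_n(t+\zeta;a,b)}{Z_n(t;a,b)}=e^{\E_*g}\,\E_*[e^Y],
\]
which is non-zero if $\varepsilon_0$ is small. Differentiating~\eqref{branching} in $y$, at $t+\zeta$ and at $t$, gives
\[
\partial_yg_n=(t+\zeta)\frac{\E_*[m\,e^Y]}{\E_*[e^Y]}-t\,\E_*[m]
=t\,\frac{\Cov_*(m,e^Y)}{\E_*[e^Y]}+O(\varepsilon^2)=t\,\Cov_*(m,g)+O(\varepsilon^2).
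\]
Finally $|\Cov_*(m,g)|\le2R^2M_{n-1}$, and the other partial derivatives are covered by symmetry.
\end{proof}

The bound on $M_n$ in~\eqref{linearised} allows exponential growth in $n$. The contraction rules this out.

\begin{proposition}\label{good}
There is $\varepsilon\in(0,1]$, depending only on $R$, such that every level is good for all $t\in[0,1]$, $\theta>0$ and $|\zeta|\le\varepsilon^2$.
\end{proposition}

\begin{proof}
Call a triple $(\cf,\varepsilon,\zeta)$, with $\cf=(n,t,\theta,a,b)$, \emph{admissible} if $\varepsilon\le\varepsilon_0$, $|\zeta|\le\varepsilon^2$, and levels $0,\ldots,n-1$ are good for $(t,\theta,\varepsilon,\zeta)$. Replacing $\cf$ by a child preserves admissibility. For an admissible triple, Lemma~\ref{onestep} shows that $g_n$ is defined and
\begin{equation}\label{Mbounds}
M_n\le2A\varepsilon,\qquad M_n\le(2A)^n\varepsilon^2 .
\end{equation}

Suppose that the proposition is false. Take a sequence $\varepsilon\to0$. For each term choose $(t,\theta,\zeta)$ with a level that is not good, and let $n$ be the first such level. Then $g_n$ is defined and $M_n>\varepsilon$, so~\eqref{Mbounds} forces $n\to\infty$. By symmetry and continuity, there are $a,b$ with distinct entries and an index $i$ such that $|\partial_{b_i}g_n(a,b)|>\varepsilon$. Along a subsequence, these configurations converge to some $q=(t_0,c,\mu,\nu)$, and $b_i\to y_*$.

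Fix this $q$, and put $p=(t_0,c,\mu)$ and $p'=(t_0,c,\nu)$. Let $V$ and $V'$ be the upper envelopes of
\[
\varepsilon^{-1}|\partial_{a_i}g_n|\in[0,2A]\qquad\text{and}\qquad\varepsilon^{-1}|\partial_{b_i}g_n|\in[0,2A],
\]
now taken along all sequences of admissible triples with $\cf\to q$ and $\varepsilon\to0$. Lemma~\ref{envelope} holds for these sequences, with the same proof. By construction, $V'(y_*)\ge1$. We claim that
\begin{equation}\label{subsolution}
V'\le K_{p,F_q}V,\qquad V\le K_{p',G_q}V'\qquad\text{at every point of $I$.}
\end{equation}

Let $H>V$ be continuous. Take any admissible sequence with $\cf\to q$, $\varepsilon\to0$, $b=(b',y)$ and $y\to y_0$. Consider the function~\eqref{chi} with $F_q$ in place of $H$. By Proposition~\ref{real} and~\eqref{children}, its partial derivatives are $o(1)$, uniformly on the box. By~\eqref{osc}, the density of $\PP_*$ with respect to $\PP_{p(\cf)}^{F_q,y}$ is therefore uniformly $1+o(1)$. The functions $m$ and $\widetilde g(\lambda)=\varepsilon^{-1}g_{n-1}(\lambda,b')$ oscillate by at most $2R$. Thus~\eqref{linearised} becomes
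\begin{equation}\label{replace}
\varepsilon^{-1}\partial_yg_n=t\,\Cov_{p(\cf)}^{F_q,y}(m,\widetilde g)+o(1).
\end{equation}
By Lemma~\ref{envelope} applied to the children, eventually $|\partial_j\widetilde g(\lambda)|\le H(\lambda_j)$ throughout the box. By~\eqref{derivative}, the function $\langle H,\xi_w\rangle-\re(e^{i\phi}\widetilde g)$ is then decreasing in $\lambda$ for every $\phi\in\R$. By Lemma~\ref{FKG}, its covariance with $m$ is non-negative. Optimising over $\phi$ gives
\[
t\,\big|\Cov_{p(\cf)}^{F_q,y}(m,\widetilde g)\big|\le K_{p(\cf),F_q}H(y)\longrightarrow K_{p,F_q}H(y_0).
\]
With~\eqref{replace}, this shows that $V'\le K_{p,F_q}H$. Letting $H$ decrease to $V$ gives the first inequality in~\eqref{subsolution}. The second follows by exchanging $a$ and $b$.

Proposition~\ref{contraction} and~\eqref{subsolution} give $\|V\|_1\le\gamma^2\|V\|_1$, so $V=0$ almost everywhere. Then $K_{p,F_q}V$ vanishes at every point, and so does $V'$. This contradicts $V'(y_*)\ge1$.
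\end{proof}

\begin{corollary}\label{zerofree}
There is a bounded convex open set $\Omega\supset[0,1]$, symmetric about $\R$ and depending only on $R$, with the following property. For all $N$ and $\theta>0$, the function $Z_N$ has no zero on $\Omega\times I^{2N}$, and its continuous logarithm vanishing at the origin satisfies
\[
|\log Z_N(t;a,b)|\le LN,\qquad L=R(R+1).
\]
\end{corollary}

\begin{proof}
Let $\Omega$ be the open $\varepsilon^2$-neighbourhood of $[0,1]$, with $\varepsilon$ from Proposition~\ref{good}. The logarithm equals $f_N+g_N$. It vanishes when $b=0$, and each of its $N$ partial derivatives in $b$ is bounded by $R+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{proofmain}
For a partition $\pi$, let $m_\pi(\mu)=\prod_i\int z^{\pi_i}\mu(\dv z)$. Let $\mathcal M_d$ be the real span of the functions $m_\pi(\mu)m_\sigma(\nu)$ with $1\le|\pi|,|\sigma|\le d$. Fix $c\in(0,\infty)$, and take $\theta=c/N$ in size $N$. No constant below depends on $c$. Put
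\[
\omega_d(h)=\prod_{i,j=1}^d(1-\alpha_{ij}h)^{\lfloor d/\max(i,j)\rfloor},\qquad\alpha_{ij}=\frac{c(i-1)}{c+j-1}\in[0,d-1].
\]
Counted with multiplicity, there are $\sum_{l\le d}(2l-1)\lfloor d/l\rfloor\le2d^2$ factors. The next two lemmas are proved in Appendix~\ref{app}. The symbol $[t^n]$ denotes a Taylor coefficient at $t=0$.

\begin{lemma}\label{rational}
For $1\le n\le d$ there is a Laurent polynomial $X(h)=\sum_{k\le4d^2}X_kh^k$, whose coefficients $X_k\in\mathcal M_d$ depend rationally on $c$, such that
\[
\frac1N[t^n]\log Z_N(t;a,b)=\frac{X(1/N;\rho_a,\rho_b)}{\omega_d(1/N)}\qquad\text{for all }N\ge d\text{ and }a,b\in I^N.
\]
\end{lemma}

\begin{lemma}\label{sampling}
Let $X(h)=\sum_{k=0}^{4d^2}X_kh^k$ with $X_k\in\mathcal M_d$. Suppose that $|X(1/N;\rho_a,\rho_b)|\le1$ for all $N\ge80d^4$ and $a,b\in I^N$. Then $|X(h;\mu,\nu)|\le2e$ for all $\mu,\nu\in\Pm(I)$ and all complex $h$ with $|h|\le\eta_d:=(2560\,d^8)^{-1}$.
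\end{lemma}

\noindent\emph{A convergent series.} Let $\tau$ be the conformal map of the unit disc onto $\Omega$ with $\tau(0)=0$ and $\tau'(0)>0$. By the symmetry of $\Omega$, it has real coefficients, and $r=\tau^{-1}(1)\in(0,1)$. Corollary~\ref{zerofree} and Cauchy's estimate give
\begin{equation}\label{series}
\frac1N\log Z_N(\tau(z);a,b)=\sum_{d\ge1}z^d\,W_d^N(a,b),\qquad|W_d^N|\le L\quad\text{on }I^{2N}.
\end{equation}
Each $W_d^N$ is a linear combination of the quantities $N^{-1}[t^n]\log Z_N$ with $n\le d$, with real coefficients depending only on $\tau$. So it is a polynomial in $(a,b)$ of total degree at most $2d$. By Lemma~\ref{rational}, there is a Laurent polynomial $X^{(d)}$ of the type described there such that
\[
W_d^N(a,b)=\frac{X^{(d)}(1/N;\rho_a,\rho_b)}{\omega_d(1/N)},\qquad N\ge d.
\]
Since $0<\omega_d(1/N)\le1$, we get $|X^{(d)}(1/N;\rho_a,\rho_b)|\le L$.

Repeating all entries of $a$ and $b$ the same number of times sends $N$ to infinity without changing $\rho_a$ and $\rho_b$. Hence the coefficients of negative powers of $h$ in $X^{(d)}$ vanish at all pairs of empirical measures. By density they vanish on $\Pm(I)^2$, and we discard them.

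\smallskip\noindent\emph{Expansion of one term.} For $|h|\le\eta_d$ we have $|\omega_d(h)|\ge1-2d^3\eta_d\ge\frac12$. By Lemma~\ref{sampling}, $|X^{(d)}/\omega_d|\le4eL\le11L$ on this disc. Therefore
\begin{equation}\label{Wdj}
\frac{X^{(d)}(h)}{\omega_d(h)}=\sum_{j\ge0}W_{d,j}\,h^j,\qquad W_{d,j}\in\mathcal M_d,\qquad|W_{d,j}|\le11L\,\eta_d^{-j}\quad\text{on }\Pm(I)^2 .
\end{equation}
We claim that for all $N,d\ge1$, $k\ge0$ and $a,b\in I^N$,
\begin{equation}\label{remainder}
\bigg|W_d^N(a,b)-\sum_{j<k}N^{-j}W_{d,j}(\rho_a,\rho_b)\bigg|\le23L\Big(\frac2{N\eta_d}\Big)^k .
\end{equation}
Put $x=1/(N\eta_d)$. If $x\le\frac12$, then $N\ge d$, and the left side is at most $11L\sum_{j\ge k}x^j\le22Lx^k$. If $x>\frac12$, then $x^j\le2^{-j}(2x)^k$ for $j\le k$, and the left side is at most $L+11L\sum_{j<k}x^j\le23L(2x)^k$. This proves~\eqref{remainder}.

\smallskip\noindent\emph{Complex spectra.} Choose $\delta>0$ with $r_1:=re^{2\delta}<1$, and let $U=\{|\re z|\le R-1,\ |\im z|\le\delta\}$. Since $R>1$ is arbitrary, it suffices to prove the theorem for this set.

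Consider the maps $z\mapsto\re z+s\delta^{-1}\im z$. For $s\in[-1,1]$ they send $U$ into $I$, and for $s=i\delta$ we get the identity. Apply them to the entries of $a,b\in U^N$, or push forward $\mu,\nu\in\Pm(U)$ by them. Then $W_d^N$, $W_{d,j}$ and the difference in~\eqref{remainder} become polynomials in $s$ of degree at most $2d$. Bernstein's inequality bounds such a polynomial at $s=i\delta$ by $(\delta+\sqrt{1+\delta^2})^{2d}\le e^{2d\delta}$ times its maximum on $[-1,1]$. So the bounds in~\eqref{series}, \eqref{Wdj} and~\eqref{remainder} hold over $U$, with an extra factor $e^{2d\delta}$.

The series $N\sum_dr^dW_d^N(a,b)$ therefore converges uniformly on $U^{2N}$, and it is holomorphic in the interior. By~\eqref{series}, its exponential equals $\B_a(b;\theta)$ at real points. By the identity theorem and continuity, the same is true on all of $U^{2N}$. This proves part (1), and identifies the series with $\log\B_a(b;\theta)$.

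\smallskip\noindent\emph{Summation.} Define
\begin{equation}\label{Phi}
\Phi_j(c,\mu,\nu)=\sum_{d\ge1}r^d\,W_{d,j}(\mu,\nu).
\end{equation}
Choose $\eta>0$ with $r_1e^{8\eta}<1$. From $d^k\le k!\,\eta^{-k}e^{\eta d}$ we get $\sum_dr_1^dd^{8k}\le C_1^{k+1}(k!)^8$ for some $C_1=C_1(R)$. Hence~\eqref{Phi} converges uniformly in $c>0$ and $\mu,\nu\in\Pm(U)$. Multiplying the complex version of~\eqref{remainder} by $Nr^d$ and summing over $d$ gives~\eqref{expansion}.

It remains to check continuity. As a function of $c\in(0,\infty)$, each $W_{d,j}$ is rational and bounded, with values in a finite-dimensional subspace of $C(\Pm(U)^2)$. So it extends continuously to $c\in[0,\infty]$. By uniform convergence, $\Phi_j$ is continuous on $[0,\infty]\times\Pm(U)^2$. \qed

\subsection{Proof of Theorem~\ref{rank}}
In this subsection $R_0$ denotes the bound in the statement of the theorem. We use Section~\ref{proofmain} with $R=2R_0+1$, and allow all entries to lie in $[-2R_0,2R_0]$.

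Let $\mu,\sigma\in\Pm(I)$ and $\nu_s=(1-s)\delta_0+s\sigma$ for $s\in[0,1]$. Each moment of $\nu_s$ of positive order is $s$ times that of $\sigma$. So $W_{d,j}(\mu,\nu_s)$ is a polynomial in $s$ of degree at most $d$ without constant term. By Markov's inequality~\eqref{markov} and~\eqref{Wdj}, its $l$-th derivative on $[0,1]$ is at most $11L\eta_d^{-j}(2d^2)^l$. At $s=0$, its first derivative is the integral of a polynomial against $\sigma$, and its second derivative is the integral of a symmetric polynomial against $\sigma\otimes\sigma$. These two polynomials do not depend on $\sigma$. Taking $\sigma$ with one atom or two equal atoms shows that both are $O_j(d^{8j+4})$ on $I$ and $I^2$. Summing as in~\eqref{Phi}, we obtain
\begin{equation}\label{taylor}
\Phi_j(c,\mu,\nu_s)=s\int\psi_j\,\dv\sigma+\frac{s^2}2\iint\Theta_j\,\dv\sigma\,\dv\sigma+O_j(s^3).
\end{equation}
Here $\psi_j(u)$ and $\Theta_j(u,v)=\Theta_j(v,u)$ also depend on $(c,\mu)$. They are bounded and continuous in all variables.

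Let $b=(u_1,\ldots,u_k,0,\ldots,0)$. Insert~\eqref{taylor}, with $c=N\theta$, $\mu=\rho_a$, $s=k/N$ and $\sigma=\frac1k\sum_i\delta_{u_i}$, into the three-term case of~\eqref{expansion}. This gives
\[
\log\B_a(b;\theta)=\sum_i\Big(\psi_0(u_i)+\frac{2\psi_1(u_i)+\Theta_0(u_i,u_i)}{2N}\Big)+\frac1N\sum_{i<j}\Theta_0(u_i,u_j)+O\Big(\frac{k^3}{N^2}\Big).
\]
By~\eqref{branching} with $b'=0$, we have exactly $\B_a(u,0,\ldots,0;\theta)=\varphi_{N\theta,\rho_a}(u)$. The case $k=1$ therefore shows that the $i$-th term of the first sum is $\log\varphi_{N\theta,\rho_a}(u_i)+O(N^{-2})$. This proves~\eqref{rankformula} with $\Theta_0$ in place of $\Psi$.

To identify $\Theta_0$, we use Cuenca's Pieri integral formula~\cite[Section 5]{Cuenca} for two factors of rank one. In the integration variable $s=1-z_+z_-/(uv)$, it reads
\begin{equation}\label{pieri}
\B_a(u,0,\ldots,0;\theta)\,\B_a(v,0,\ldots,0;\theta)=\E\,\B_a\big(z_+(s),z_-(s),0,\ldots,0;\theta\big),
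\end{equation}
where $N\ge2$ and $s\sim\mathrm{Beta}(\theta,(N-1)\theta)$. Both sides are entire in $(a,u,v)$, so no restriction on these variables is needed.

Fix $c\in(0,\infty)$, an empirical measure $\mu$ and $u,v\in[-R_0,R_0]$. Then $|z_\pm|\le2R_0$. Write $\varphi=\varphi_{c,\mu}$, and let $N\to\infty$ with $\theta=c/N$ and $\rho_a=\mu$. The case $k=2$, inserted into~\eqref{pieri}, gives
\[
\E\big[\varphi(z_+)\varphi(z_-)\Theta_0(z_+,z_-)\big]=N\,\E\big[\varphi(u)\varphi(v)-\varphi(z_+)\varphi(z_-)\big]+O(N^{-1}).
\]
Since $s\to0$ in probability, the left side tends to $\varphi(u)\varphi(v)\Theta_0(u,v)$. On the right, $N$ times the density of $s$ converges to $c\,s^{-1}(1-s)^{c-1}$, and is bounded by a constant times $s^{-1}(1-s)^{c/2-1}$. The integrand is $O(s)$. Dominated convergence gives $\Theta_0(u,v)=\Psi_{c,\mu}(u,v)$. Both sides are continuous in $\mu$, so this holds for all $\mu$. Formula~\eqref{rankformula} and part (1) follow.

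In part (2), the value of the limit follows from the continuity of $\Theta_0$. For $u=v$ the roots are $z_\pm=u(1\pm\sqrt s)$. The measure $\rho^{(c)}$ has variance $\Var(\rho)/(1+c)>0$, so $\log\varphi_{c,\rho}$ is strictly convex. Hence the integrand in~\eqref{Psi} is negative, and $\Psi_{c,\rho}(u,u)<0$. \qed

\section{Discussions}\label{s4}

\subsection{The coefficients}\label{coefficients}
Repeating the entries of $a$ and $b$ at fixed $N\theta$ shows that~\eqref{expansion} determines every $\Phi_j$ at pairs of empirical measures. By continuity, it determines them everywhere. In particular, on compactly supported measures on $\R$, they depend neither on $R$ nor on the map $\tau$.

The leading coefficient is expressed by the tilted Dirichlet processes of Corollary~\ref{system}.

\begin{proposition}
For $c\in[0,\infty]$ and $\mu,\nu\in\Pm(I)$,
\[
\Phi_0(c,\mu,\nu)=\int_0^1\frac{\dv t}t\int_Iy\,G_{(t,c,\mu,\nu)}(y)\,\nu(\dv y).
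\]
\end{proposition}

\begin{proof}
Choose $a,b\in I^N$ with distinct entries, and $\theta$, such that $(N\theta,\rho_a,\rho_b)\to(c,\mu,\nu)$. We have $N^{-1}\partial_t\log Z_N=(Nt)^{-1}\sum_ib_i\partial_{b_i}f_N$. This is bounded by $R^2$, and Proposition~\ref{real} gives its limit for each $t\in(0,1]$. Integrate over $t$ and compare with Theorem~\ref{main}.
\end{proof}

All coefficients can be obtained from the Jack series by analytic continuation. Let $\nu^t$ be the image of $\nu$ under $y\mapsto ty$. Summing~\eqref{remainder} against $z^d$ in place of $r^d$, and using the uniqueness just noted, gives
\[
\Phi_j(c,\mu,\nu^{\tau(z)})=\sum_{d\ge1}z^dW_{d,j}(\mu,\nu),\qquad0\le z\le r,\quad\mu,\nu\in\Pm(I).
\]
So $t\mapsto\Phi_j(c,\mu,\nu^t)$ extends holomorphically to $\Omega$. Its $n$-th Taylor coefficient at $0$ is the coefficient of $h^j$ in the rational function of Lemma~\ref{rational}. Since $R$ is arbitrary, there is no phase transition at any real coupling, at any order of the expansion. For example, \eqref{jack} gives
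\[
\frac1N[t^2]\log\B_a(tb;c/N)=\frac{\Var(\rho_a)\Var(\rho_b)}{2(1+c)(1-1/N)},\qquad N\ge2,
\]
so every power of $1/N$ is present in~\eqref{expansion}.

\subsection{Comparison with the rank-one theorem}
For bounded spectra and real $u$, the limit~\eqref{rankone} is the case $k=1$ of Theorem~\ref{rank}, combined with Lemma~\ref{DPcont}. For unbounded spectra, the restriction $c>1$ in~\cite[Theorem 1.1]{Zhang} can be removed by a routine truncation, which we include for completeness.

\begin{proposition}\label{unbounded}
Let $a=a^{(N)}\in\R^N$ and $u\in\C$. Suppose that $\rho_N:=\rho_a\to\rho$ weakly and $c_N:=N\theta\to c\in[0,\infty)$. Suppose also that $\log(1+|x|)$ and $e^{x\re u}$ are uniformly integrable with respect to $(\rho_N)$. Then~\eqref{rankone} holds, with $\rho^{(0)}=\rho$.
\end{proposition}

\begin{proof}
By~\eqref{branching}, the left side of~\eqref{rankone} is $\E\,e^{um(w)}$ with $w\sim\D_{c_N,\rho_N}$. Let $x^{[M]}$ be the point of $[-M,M]$ nearest to $x$. By Lemma~\ref{DPcont}, applied to the images of $\rho_N$ under this truncation, $\int x^{[M]}\dv w$ converges in law to the same integral under $\D_{c,\rho}$. As $M\to\infty$, the latter converges almost surely to the mean, which exists because $\rho$ has a logarithmic moment~\cite{FT,LR}.

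Let $Y=\int|x-x^{[M]}|\,\dv w$ and $\eta>0$. The Markov--Krein identity~\cite{LR} gives
\[
\E(1+Y/\eta)^{-c_N}=\exp\Big(-c_N\int\log\big(1+|x-x^{[M]}|/\eta\big)\,\dv\rho_N\Big).
\]
Hence
\[
\PP(Y>\eta)\le\frac{c_N}{1-2^{-c_N}}\int_{|x|>M}\log(1+|x|/\eta)\,\dv\rho_N ,
\]
which tends to $0$ as $M\to\infty$, uniformly in $N$. So $m(w)$ converges in law to $\rho^{(c)}$. Finally, Jensen's inequality gives $\E(e^{m\re u}-M)_+\le\int(e^{x\re u}-M)_+\dv\rho_N$, so $e^{um}$ is uniformly integrable.
\end{proof}

The hypotheses of~\cite{Zhang} imply weak convergence and convergence of $\int\log(1+|x|)\,\dv\rho_N$, and hence the first integrability condition. The second is automatic for imaginary $u$. For other $u$, it cannot be replaced by a condition on the limit $\rho$ alone, as the statement in~\cite{Zhang} would allow. Indeed, let $a=(0,\ldots,0,\sqrt N)$, $\theta=c/N$ and $u=1$. Then $\rho_N\to\delta_0$ in the Wasserstein distance $W_1$, but
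\[
\B_a(1,0,\ldots,0;\theta)=\E\,e^{\sqrt Nw_N}\ge\frac{N^2}{24}\E[w_N^4]\ge\frac N{4(c+1)(c+2)(c+3)}\to\infty .
\]

\subsection{Open questions}
We have no closed formula for $\Phi_1$ comparable to the Fredholm determinant that appears for permanents~\cite{McC,Pal,Tri}. Nor do we treat the Heckman--Opdam function, whose rank-one limit is also studied in~\cite{Zhang}. Our argument uses a positive branching rule in each of the two variables, and for that function we know such a rule in only one of them.

\appendix

\section{Proofs of the lemmas in Section~\ref{proofmain}}\label{app}

\subsection{Proof of Lemma~\ref{rational}}
Let $1\le n\le N$. By~\eqref{jack},
\[
B_n:=[t^n]Z_N=\sum_{|\kappa|=n}\frac{P_\kappa(a)Q_\kappa(b)}{(c)_\kappa}.
\]
Treat $c$ and $\theta$ as independent for the moment, and put $\Pi_n=\prod_{i,j=1}^n(c+j-1-\theta(i-1))$. Then $\Pi_n/(c)_\kappa$ is the product of $c+j-1-\theta(i-1)$ over the $n^2-n$ boxes of the $n\times n$ square that lie outside $\kappa$.

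Put $\ell_i=\kappa_i-\theta(i-1)$ for $1\le i\le n$. For $k\ge1$, let $E_k$ be a polynomial of degree $k+1$ with $E_k(z+1)-E_k(z)=z^k$. The sum of $(j-1-\theta(i-1))^k$ over those boxes is
\[
\sum_{i=1}^n\Big(E_k\big(n-\theta(i-1)\big)-E_k(\ell_i)\Big).
\]
This is a polynomial in $(\theta,\ell)$, symmetric in $\ell$, of total degree at most $k+1\le2k$. By Newton's identities, $\Pi_n/(c)_\kappa$ is the value of a polynomial in $(c,\theta,\ell)$ that does not depend on $\kappa$. It is symmetric in $\ell$ and has total degree at most $2(n^2-n)$ in $(\theta,\ell)$.

The Sekiguchi operator in $n$ variables,
\[
\prod_{i<j}(x_i-x_j)^{-1}\det\Big[x_i^{n-j}\big(x_i\partial_{x_i}-(j-1)\theta+z\big)\Big]_{i,j=1}^n ,
\]
has the eigenvalue $\prod_i(z+\ell_i)$ on $P_\kappa$; see~\cite[(1.1)]{OO97}. Its coefficient of $z^{n-k}$ is a polynomial in $\theta$ of degree at most $k$, and has as eigenvalue the $k$-th elementary symmetric polynomial of $\ell$. Identify symmetric functions of degree $n$ with symmetric polynomials of degree $n$ in $n$ variables. It follows that the linear map $P_\kappa\mapsto(\Pi_n/(c)_\kappa)P_\kappa$ has, in the basis of power sums $p_\pi$, a matrix whose entries are polynomials in $(c,\theta)$ of degree at most $2(n^2-n)$ in $\theta$.

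Apply this map, in the variable $a$, to the Cauchy identity~\cite[VI.10]{Mac}
\[
\sum_{|\kappa|=n}P_\kappa(a)Q_\kappa(b)=\sum_{|\pi|=n}z_\pi^{-1}\theta^{\ell(\pi)}p_\pi(a)p_\pi(b).
\]
Here $\ell(\pi)$ is the number of parts of $\pi$, and $z_\pi$ is the usual centraliser order. We find that $\Pi_nB_n$ is a linear combination of the products $p_\pi(a)p_\sigma(b)$ with $|\pi|=|\sigma|=n$. The coefficients are polynomials in $(c,\theta)$, independent of $N$, of degree less than $2n^2$ in $\theta$.

Now put $h=1/N$ and $\theta=ch$. Then $p_\pi(a)=h^{-\ell(\pi)}m_\pi(\rho_a)$, and
\[
\Pi_n=\Delta_n(h)\prod_{j=1}^n(c+j-1)^n,\qquad\Delta_n(h)=\prod_{i,j=1}^n(1-\alpha_{ij}h).
\]
So $\Delta_nB_n$ is a Laurent polynomial in $h$ with coefficients in $\mathcal M_n$, rational in $c$, and with all exponents less than $2n^2$.

For $n\le d\le N$, the coefficient $[t^n]\log Z_N$ is a fixed linear combination of products $B_{n_1}\cdots B_{n_k}$ with $n_l\ge1$ and $\sum_ln_l=n$. The factor indexed by $(i,j)$ occurs in $\Delta_{n_l}$ only if $n_l\ge\max(i,j)$, which happens for at most $d/\max(i,j)$ values of $l$. Hence $\prod_l\Delta_{n_l}$ divides $\omega_d$, and the quotient has degree at most $2d^2$. Therefore $h\,\omega_d(h)B_{n_1}\cdots B_{n_k}$ is a Laurent polynomial with coefficients in $\mathcal M_d$, whose exponents are at most $2d^2+2\sum_ln_l^2\le4d^2$. \qed

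\subsection{Proof of Lemma~\ref{sampling}}
Markov's inequality states that a polynomial $P$ of degree at most $D$ on a compact interval $J$ satisfies
\begin{equation}\label{markov}
\max_J|P'|\le\frac{2D^2}{|J|}\max_J|P| .
\end{equation}
Let $N_0=80d^4$, and let $S$ be the maximum of $|X|$ on $[0,1/N_0]\times\Pm(I)^2$. On this set, \eqref{markov} gives
\begin{equation}\label{hder}
|\partial_h^kX|\le(32d^4N_0)^kS,\qquad k\ge0 .
\end{equation}

Next we bound the dependence on $\mu$. Fix $h$ and $\nu$, and put
\[
\phi_\mu(x)=\frac{\dv}{\dv s}\Big|_{s=0}X\big(h;(1-s)\mu+s\delta_x,\nu\big),\qquad x\in I .
\]
The function being differentiated has degree at most $d$ in $s\in[0,1]$, so $|\phi_\mu|\le2d^2S$. By the chain rule, $\phi_\mu$ is a polynomial in $x$ of degree at most $d$. A second use of~\eqref{markov} gives $|\phi_\mu'|\le2d^4S/R$ on $I$. Along $\mu_s=(1-s)\mu+s\widetilde\mu$ we have
\[
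\frac{\dv}{\dv s}X(h;\mu_s,\nu)=\int\phi_{\mu_s}\,\dv(\widetilde\mu-\mu).
\]
So $X$ is Lipschitz in $\mu$ for the Wasserstein distance $W_1$, with constant $2d^4S/R$. The same holds in $\nu$.

Given $(h,\mu,\nu)\in[0,1/N_0]\times\Pm(I)^2$, choose $N\ge N_0$ with $|h-1/N|\le N_0^{-2}$. Using quantiles, choose $a,b\in I^N$ such that the distribution functions of $\rho_a$ and $\rho_b$ are within $1/N$ of those of $\mu$ and $\nu$. The two Wasserstein distances are then at most $2R/N_0$. Hence
\[
|X(h;\mu,\nu)|\le1+\frac{(32+4+4)\,d^4S}{N_0}=1+\frac S2 ,
\]
and so $S\le2$. Since $32d^4N_0=1/\eta_d$, Taylor's formula at $h=0$ and~\eqref{hder} give $|X(h;\mu,\nu)|\le2e^{|h|/\eta_d}$ for all $h\in\C$. \qed

\begin{thebibliography}{99}

\bibitem{And} Anderson, G. W. A short proof of Selberg's generalized beta formula. Forum Math. 3 (1991), 415--417.

\bibitem{BP} Barles, G.; Perthame, B. Discontinuous solutions of deterministic optimal stopping time problems. RAIRO Mod\'el. Math. Anal. Num\'er. 21 (1987), 557--579.

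\bibitem{Bar} Barvinok, A. Approximating permanents and hafnians. Discrete Anal. 2017, Paper No. 2.

\bibitem{BGCG22} Benaych-Georges, F.; Cuenca, C.; Gorin, V. Matrix addition and the Dunkl transform at high temperature. Comm. Math. Phys. 394 (2022), 735--795.

\bibitem{BM} Blackwell, D.; MacQueen, J. B. Ferguson distributions via P\'olya urn schemes. Ann. Statist. 1 (1973), 353--355.

\bibitem{CGTV} Chen, C.-F.; Garza-Vargas, J.; Tropp, J. A.; van Handel, R. A new approach to strong convergence. arXiv:2405.16026.

\bibitem{Cuenca} Cuenca, C. Universal behavior of the corners of orbital beta processes. Int. Math. Res. Not. 2021, no. 19, 14761--14813. arXiv:1807.06134.

\bibitem{CX} Cuenca, C.; Xu, J. Law of large numbers for continuous $N$-particle ensembles at fixed temperature. arXiv:2512.04394.

\bibitem{FT} Feigin, P. D.; Tweedie, R. L. Linear functionals and Markov chains associated with Dirichlet processes. Math. Proc. Cambridge Philos. Soc. 105 (1989), 579--585.

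\bibitem{FL} Franklin, J.; Lorenz, J. On the scaling of multidimensional matrices. Linear Algebra Appl. 114/115 (1989), 717--735.

\bibitem{GGN} Goulden, I. P.; Guay-Paquet, M.; Novak, J. Monotone Hurwitz numbers and the HCIZ integral. Ann. Math. Blaise Pascal 21 (2014), 71--89.

\bibitem{GK} Guhr, T.; Kohler, H. Recursive construction for a class of radial functions. I. Ordinary space. J. Math. Phys. 43 (2002), 2707--2740.

\bibitem{GM05} Guionnet, A.; Ma\"ida, M. A Fourier view on the $R$-transform and related asymptotics of spherical integrals. J. Funct. Anal. 222 (2005), 435--490.

\bibitem{GN15} Guionnet, A.; Novak, J. Asymptotics of unitary multimatrix models: the Schwinger--Dyson lattice and topological recursion. J. Funct. Anal. 268 (2015), 2851--2905.

\bibitem{GZ02} Guionnet, A.; Zeitouni, O. Large deviations asymptotics for spherical integrals. J. Funct. Anal. 188 (2002), 461--515.

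\bibitem{HM} Huang, J.; McSwiggen, C. Asymptotics of generalized Bessel functions and weight multiplicities via large deviations of radial Dunkl processes. arXiv:2305.04131.

\bibitem{HK} Husson, J.; Ko, J. Spherical integrals of sublinear rank. arXiv:2208.03642.

\bibitem{KR} Karlin, S.; Rinott, Y. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. J. Multivariate Anal. 10 (1980), 467--498.

\bibitem{Kerov} Kerov, S. Interlacing measures. Amer. Math. Soc. Transl. Ser. 2, 181 (1998), 35--83.

\bibitem{LR} Lijoi, A.; Regazzini, E. Means of a Dirichlet process and multiple hypergeometric functions. Ann. Probab. 32 (2004), 1469--1495.

\bibitem{LSS} Liu, J.; Sinclair, A.; Srivastava, P. Fisher zeros and correlation decay in the Ising model. J. Math. Phys. 60 (2019), 103304.

\bibitem{Mac} Macdonald, I. G. Symmetric functions and Hall polynomials. Second edition. Oxford University Press, 1995.

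\bibitem{McC} McCullagh, P. An asymptotic approximation for the permanent of a doubly stochastic matrix. J. Stat. Comput. Simul. 84 (2014), 404--414.

\bibitem{MP22} Mergny, P.; Potters, M. Rank one HCIZ at high temperature: interpolating between classical and free convolutions. SciPost Phys. 12 (2022), 022.

\bibitem{Novak} Novak, J. On the complex asymptotics of the HCIZ and BGW integrals. arXiv:2006.04304.

\bibitem{OO97} Okounkov, A.; Olshanski, G. Shifted Jack polynomials, binomial formula, and applications. Math. Res. Lett. 4 (1997), 69--78.

\bibitem{Pal} Pal, S. Limiting partition function for the Mallows model: a conjecture and partial evidence. arXiv:2406.18855.

\bibitem{Tri} Tripathi, R. On the partition function of a class of Mallows model. arXiv:2605.03647.

\bibitem{Xu} Xu, J. Central limit theorem for continuous $N$-particle systems in fixed- and high-temperature: single level. arXiv:2610.27166.

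\bibitem{Yao} Yao, A. Approximating the coefficients of the Bessel functions. arXiv:2510.10370.

\bibitem{Zhang} Zhang, J. Matrix harmonic analysis at high temperature via the Dirichlet process. arXiv:2508.21349.

\end{thebibliography}

\end{document}
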